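# A DIMENSION-FREE CORRECTOR-PREDICTOR ALGORITHM FOR THE MATRIX DYSON EQUATION AND FOR LINEAR MATRIX INEQUALITIES WITH ONE NEGATIVE SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega(X)=\sum_i H_i^TXH_i$. We consider the inequality $C+\Omega(X)-J^TXJ\succeq0$, scaled so that $\Omega$ and $J$ have norm at most one. If it has a solution of spectral norm at most $R$, then $O(\log(2R/\varepsilon))$ corrector-predictor iterations produce a matrix that violates it by at most $\varepsilon$ and dominates every such solution. This removes the factor $\sqrt n$ from the iteration bound for maximizing $B\bullet X$, with $B\succeq0$, under such an inequality. No starting point or interior-point condition is needed. An iteration uses two factorizations and $O(\log(2R/\varepsilon))$ back-substitutions. With two negative terms in place of one, the class contains every semidefinite optimization problem. The method is a polynomial-time algorithm for the matrix Dyson equation, whose iteration count is logarithmic in the inverse distance to the real axis. It also computes the mean-square stabilizing solution of a stochastic Riccati equation without sign conditions, given that one exists and given a bound on its condition number.

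**Keywords:** semidefinite optimization; completely positive operator; matrix Dyson equation; corrector-predictor algorithm; iteration complexity.

## 1. Introduction

We study the semidefinite optimization (SDO) problem

$$
(P)\qquad \min\ C\bullet Y\quad\text{s.t.}\quad JYJ^T-\sum_{i=1}^lH_iYH_i^T=B,\quad Y\succeq0,
$$

together with its dual

$$
(D)\qquad \max\ B\bullet X\quad\text{s.t.}\quad C+\mathcal L(X)\succeq0,
$$

where

$$
\mathcal L(X)=\Omega(X)-J^TXJ,\qquad \Omega(X)=\sum_{i=1}^lH_i^TXH_i .
$$

The data are $C\in\mathbf S^N$, $J,H_i\in\mathbb R^{n\times N}$ and $B\in\mathbf S^n$ with $B\succeq0$. The number $l$ is arbitrary. We write $\mathbf S^n$ for the real symmetric matrices, $\bullet$ for the trace inner product, $E$ for the identity matrix and $\|\cdot\|$ for the spectral norm. An operator of the form $\Omega$ is called completely positive, and we say that $\mathcal L$ has *one negative square*. After dividing the constraint of (D) by a positive number, we assume throughout that

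$$
\|\Omega(E)\|\le1,\qquad\|J\|\le1. \tag{1}
$$

**Remark 1.** The choice $J=[E\ \ 0]$ gives the discrete-time inequalities of linear-quadratic control with multiplicative noise. The continuous-time inequalities of [1], and the stochastic bounded real lemma [10], have the same form because

$$
G^TXJ_0+J_0^TXG=\tfrac12(G+J_0)^TX(G+J_0)-\tfrac12(G-J_0)^TX(G-J_0).
$$

Lehner's formula for the norm of a matrix-valued semicircular element [13] also leads to this form, after a Schur complement and a change of sign of the variable.

For matrices of order $n$, the iteration bound $O(\sqrt n\log(n/\varepsilon))$ for primal-dual methods goes back to Kojima, Shindoh and Hara [12] and to Nesterov and Todd [16]. Wang and Bai [21] treated convex quadratic semidefinite optimization (CQSDO) with a quadratic term given by an operator $\Omega$ as above. Li, Cao and Chen [14] obtained the same bound for that problem with a corrector-predictor algorithm. Later, Vladu [20] lowered the exponent to $1/3$ for certain problems over the orthant defined by M-matrices. Song and Zhang obtained $\tilde O(\sqrt m)$ iterations for SDO with $m$ constraints [18], and reduced the cost of an iteration [19]. All these iteration bounds grow like a power of the dimension.

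Our starting point is the operator class of [14]. The analysis there uses only the monotonicity $X\bullet\Omega(X)\ge0$. This does not follow from the form of $\Omega$: for $H_1=\mathrm{diag}(1,-1)$ and $X$ with zero diagonal, $H_1^TXH_1=-X$. What the form does guarantee is that $\Omega$ preserves the semidefinite order. Without equality constraints, the centering system of [14] reads

$$
XS=\mu E,\qquad S=C+\Omega(X),\qquad X\succ0. \tag{2}
$$

For $C\succ0$ this is an instance of the matrix Dyson equation of random matrix theory [2].

Helton, Rashidi Far and Speicher [9] proved that the Dyson equation is uniquely solvable, also for complex data, by a fixed-point iteration. Hoffmann, Mai and Speicher [11] made that iteration quantitative. Their bounds grow like a power of $1/\eta$, where $\eta$ is the distance of the spectral parameter from the real axis. Chhaibi, Daouda and Kahn [4] chained Newton basins for scalar equations of free probability. Collins et al. [5] noted the local quadratic convergence of Newton's method for the matrix equation.

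For deterministic Riccati equations, which correspond to $l=1$, doubling algorithms already need only logarithmically many steps [3]. For larger $l$, Damm and Hinrichsen [6] proved convergence of Newton's method from a stabilizing start under a definiteness condition. Ait Rami and Zhou [1] used SDO. Guo and Liang [8] extended doubling, but with matrices whose order grows from step to step. We know of no earlier dimension-free logarithmic bound for general $l$.

We prove the following under the normalization (1), with absolute constants.

1. The Dyson equation with data whose real part is at least $\eta E$, $0<\eta\le1$, is solved to accuracy $\varepsilon$ in $O(\log(2/\eta)+\log\log(4/\varepsilon))$ iterations. For rational data the running time is polynomial (Theorem 5.1). The operator need not be monotone or self-adjoint.
2. If (D) has a feasible point of norm at most $R$, then $O(\log(2R/\varepsilon))$ iterations give an $\varepsilon$-feasible matrix dominating all such points (Theorem 5.4). If $C$ and a pair of optimal solutions with zero gap are bounded by $R$, then (P) is solved as well (Corollary 5.5).
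3. If the Riccati equation of $(C,\mathcal L)$ has a stabilizing solution with condition number at most $\Gamma$, it is found in $O(\log(2\Gamma/\varepsilon))$ iterations. No definiteness is assumed (Theorem 5.6).
4. Two negative squares suffice to express every SDO problem (Proposition 5.7).

The predictor has logarithmic order, so the total number of back-substitutions is the square of a logarithm. We do not improve the bound of [14] for CQSDO with arbitrary equality constraints.

Two ideas drive the proofs. First, complete positivity gives a path that is holomorphic on a whole half-plane, with bounds in the spectral norm. A fixed fraction of the path parameter can therefore be removed at every step. Second, a small imaginary perturbation turns the optimality conditions of (D) into a Dyson equation, so no feasible point has to be found first. Higher-order predictors are classical in interior-point methods [15], [17]. Imaginary perturbations are used for equations with $l=1$ in [7].

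Section 2 describes the path and the search directions. Section 3 states the algorithm, and Section 4 analyzes one iteration. The four results are proved in Section 5, and Section 6 concludes.

## 2. Preliminaries

For a complex square matrix $A$, put $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/(2i)$. The formulas for $\Omega$ and $\mathcal L$ are applied to complex matrices as well. A linear map is *positive* if it preserves positive semidefiniteness. We use three standard facts.

* **(F1)** If $\operatorname{Re}A\succeq aE$ with $a>0$, then $\|A^{-1}\|\le1/a$ and $\operatorname{Re}A^{-1}\succ0$.
* **(F2)** A positive map $\Phi$ commutes with $\operatorname{Re}$ and $\operatorname{Im}$. Its norm, induced by the spectral norm, equals $\|\Phi(E)\|$ (Russo–Dye).
* **(F3)** If $\Phi$ is positive and $\Phi(P)\prec P$ for some $P\succ0$, then $\Phi$ has spectral radius less than one. Hence $(I-\Phi)^{-1}=\sum_{j\ge0}\Phi^j$ is positive.

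### 2.1. The path

In Sections 2–4 and 5.1 we take $N=n$. For a complex matrix $A$ with $\operatorname{Re}A\succ0$, the Dyson equation is the system

$$
XS=E,\qquad S=A+\Omega(X),\qquad\operatorname{Re}X\succ0. \tag{3}
$$

**Lemma 2.1.** (Theorem 2.1 in [9]) *If $\operatorname{Re}A\succ0$, then (3) has exactly one solution $(X(A),S(A))$. The iteration $X\mapsto(A+\Omega(X))^{-1}$ converges to $X(A)$ from every starting matrix with positive definite real part.*

By (F1) and (F2),

$$
\operatorname{Re}A\succeq aE\quad\Longrightarrow\quad\operatorname{Re}S(A)\succeq aE,\quad\|X(A)\|\le1/a. \tag{4}
$$

The iterates started at $E$ are holomorphic in $A$ and obey the same norm bound from the first step on. By Montel's theorem, $X(A)$ and $S(A)$ are holomorphic on $\{\operatorname{Re}A\succ0\}$.

Now fix $A$ and $0<\eta\le1$ with $\operatorname{Re}A\succeq\eta E$, and put

$$
A_t=A+(t-\eta)E,\qquad t\ge\eta .
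$$

Then $\operatorname{Re}A_t\succeq tE$. The algorithm follows $S(A_t)$ from a large value of $t$ down to $t=\eta$.

### 2.2. The search directions

For $\operatorname{Re}S\succ0$ and $X=S^{-1}$, define

$$
F(S)=S-\Omega(X),\qquad\text{so that}\qquad F'(S)\Delta=\Delta+\Omega(X\Delta X).
$$

Our proximity measure is the backward error in the spectral norm,

$$
\delta(S;t)=\|F(S)-A_t\| .
$$

The corrector direction $\Delta S$ is the Newton direction,

$$
F'(S)\,\Delta S=A_t-F(S). \tag{5}
$$

The predictor uses the Taylor coefficients $X_j,S_j$ at $s=0$ of the solution of (3) with data $F(S)-sE$. Here $X_0=X$ and $S_0=S$. Comparing powers of $s$ in $SX=E$ and in the linear equation gives, for $j\ge1$,

$$
\begin{aligned}
&Q_j=X\sum_{k=1}^{j-1}S_kX_{j-k},\\
&F'(S)\,S_1=-E,\qquad F'(S)\,S_j=-\Omega(Q_j)\quad(j\ge2),\\
&X_j=-XS_jX-Q_j .
\end{aligned}\tag{6}
$$

All these linear systems have the same matrix. Lemma 4.1 shows that it is nonsingular.

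## 3. The corrector-predictor algorithm

The parameters are

$$
\theta=\frac14,\qquad\tau=\frac{\eta^7}{600},\qquad p=\Big\lceil\log_2\frac{64}{\eta^3\tau}\Big\rceil\le17+10\log_2\frac1\eta, \tag{7}
$$

and the neighborhood of the path is

$$
\mathcal N(t)=\{S:\ \operatorname{Re}S\succ0,\ \delta(S;t)\le\tau\}.
$$

None of the parameters depends on $n$, on $l$ or on $\|A\|$. Neither step uses a line search.

> **Algorithm.**
>
> **Input:** $A$, $\Omega$, a number $0<\eta\le1$ with $\operatorname{Re}A\succeq\eta E$, and an accuracy $0<\varepsilon\le1$.
>
> 1. Set $t:=1/\tau$ and $S:=A_t$.
> 2. While $t>\eta$:
>    * *corrector step:* solve (5) and set $S:=S+\Delta S$;
>    * *predictor step:* at the new $S$, compute $S_1,\dots,S_p$ from (6), set $s:=\min\{\theta t,\ t-\eta\}$ and $S:=\sum_{j=0}^ps^jS_j$;
>    * *update:* set $t:=t-s$.
> 3. Take $\lceil\log_2\log_2(2/\varepsilon)\rceil$ further corrector steps and return $S^{-1}$.

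An iteration factors two operators $F'(S)$. It performs $p+1$ back-substitutions, $O(p)$ evaluations of $\Omega$ and $O(p^2)$ matrix products.

## 4. Analysis of the algorithm

We begin with two estimates that hold throughout the neighborhood.

**Lemma 4.1.** *Let $t\ge\eta$, $S\in\mathcal N(t)$ and $\delta=\delta(S;t)$. Then $(S^{-1},S)$ solves (3) with data $F(S)$, and*

$$
\operatorname{Re}S\succeq\operatorname{Re}F(S)\succeq(t-\tau)E\succeq\tfrac34\eta E,
$$

$$
\|F'(S)^{-1}\|\le\frac9{\eta^2},\qquad\|S^{-1}-X(A_t)\|\le\frac{8\delta}{\eta^2}.
$$

**Proof.** We have $\operatorname{Re}F(S)\succeq(t-\delta)E$. Also $S=F(S)+\Omega(S^{-1})$ with $\operatorname{Re}S^{-1}\succ0$. This proves the first assertion and the first display.

Let $\operatorname{Re}A'\succeq aE$ and $\|\Delta\|=1$. By (4), the function $z\mapsto X(A'+z\Delta)$ is bounded by $2/a$ on $|z|\le a/2$. Cauchy's estimate therefore bounds the derivative of $X(\cdot)$ at $A'$ by $4/a^2$. For $a=3\eta/4$ this is at most $8/\eta^2$. Integrating along the segment from $F(S)$ to $A_t$ gives the last inequality.

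Finally, differentiate the identity $F(S(A'))=A'$ at $A'=F(S)$. This shows that $F'(S)$ is invertible, and that its inverse is the derivative of $A'\mapsto A'+\Omega(X(A'))$. The norm of that derivative is at most $1+8/\eta^2\le9/\eta^2$. ∎

**Lemma 4.2.** *If $\operatorname{Re}S\succeq\frac34\eta E$ and $\|\Delta\|\le\eta/4$, then $\operatorname{Re}(S+\Delta)\succeq\frac12\eta E$ and*

$$
\|F(S+\Delta)-F(S)\|\le4\|\Delta\|/\eta^2 .
$$

**Proof.** The first claim is clear. The difference equals $\Delta+\Omega(S^{-1}\Delta(S+\Delta)^{-1})$. By (F1), its norm is at most $(1+\frac8{3\eta^2})\|\Delta\|$. ∎

### 4.1. Corrector step

**Lemma 4.3.** *Let $t\ge\eta$, $S\in\mathcal N(t)$, $\delta=\delta(S;t)$ and $S_+=S+\Delta S$. Then $\operatorname{Re}S_+\succ0$ and*

$$
\delta(S_+;t)\le\frac{\delta^2}{2\tau}.
$$

**Proof.** Lemma 4.1 gives $\|\Delta S\|\le9\delta/\eta^2\le\eta/4$. Hence $\operatorname{Re}S_+\succeq\frac12\eta E$. With $X=S^{-1}$ and $X_+=S_+^{-1}$ we have

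$$
X_+=X-X\,\Delta S\,X+X\,\Delta S\,X\,\Delta S\,X_+ .
$$

Together with (5), this gives $F(S_+)-A_t=-\Omega(X\,\Delta S\,X\,\Delta S\,X_+)$. Therefore

$$
\delta(S_+;t)\le\Big(\frac4{3\eta}\Big)^2\,\frac2\eta\,\Big(\frac{9\delta}{\eta^2}\Big)^2=\frac{288\,\delta^2}{\eta^7}\le\frac{\delta^2}{2\tau}.\qquad∎
$$

### 4.2. Predictor step

**Lemma 4.4.** *Let $S\in\mathcal N(t)$, $0\le s\le\min\{t/4,\,t-\eta\}$ and $2^p\ge16/\eta^2$. Then $S^{\rm pr}=\sum_{j=0}^ps^jS_j$ satisfies $\operatorname{Re}S^{\rm pr}\succ0$ and*

$$
\delta(S^{\rm pr};t-s)\le\delta(S;t)+\frac{16}{2^p\eta^3}.
$$

**Proof.** Put $A'=F(S)$. For complex $z$ with $|z|\le t/2$,

$$
\operatorname{Re}(A'-zE)\succeq(t/2-\tau)E\succeq\tfrac14\eta E .
$$

So $X(A'-zE)$ is holomorphic near this disc and bounded on it by $4/\eta$. By Lemma 4.1, its Taylor coefficients are the $X_j$ of (6). Since $S_j=\Omega(X_j)$ for $j\ge2$, Cauchy's estimate gives

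$$
\|S_j\|\le\frac4\eta\Big(\frac2t\Big)^j,\qquad j\ge2 .
$$

Let $\bar S=S(A'-sE)$. Since $2s/t\le1/2$,

$$
\|S^{\rm pr}-\bar S\|\le\frac4\eta\sum_{j>p}2^{-j}=\frac4{2^p\eta}\le\frac\eta4 .
$$

By (4), $\operatorname{Re}\bar S\succeq(t-s-\tau)E\succeq\frac34\eta E$. Moreover $F(\bar S)-A_{t-s}=F(S)-A_t$. Now apply Lemma 4.2 at $\bar S$. ∎

### 4.3. Fixing the parameters

The initial matrix $S=A_t$ with $t=1/\tau$ has $\delta(S;t)=\|\Omega(S^{-1})\|\le\tau$, so it lies in $\mathcal N(t)$.

If an iteration starts in $\mathcal N(t)$, the corrector reduces the proximity to at most $\tau/2$. With $p$ as in (7), the predictor and the update add at most $\tau/4$. Every iteration therefore ends in the neighborhood, with

$$
\delta\le\tfrac34\tau . \tag{8}
$$

In particular, all the linear systems of the algorithm are nonsingular.

## 5. Iteration complexity

### 5.1. The Dyson equation

**Theorem 5.1.** *Let $\|\Omega(E)\|\le1$, $\operatorname{Re}A\succeq\eta E$ and $0<\eta,\varepsilon\le1$. The algorithm performs at most*

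$$
24+28\ln(1/\eta)
$$

*iterations, followed by $\lceil\log_2\log_2(2/\varepsilon)\rceil$ corrector steps. Its output $X$ satisfies $\|X-X(A)\|\le\varepsilon$.*

*If $\eta$ and the real and imaginary parts of the data are rational, such an $X$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

**Proof.** Every iteration except possibly the last multiplies $t$ by $3/4$. So the number of iterations is at most

$$
\lceil\log_{4/3}(600/\eta^8)\rceil\le24+28\ln(1/\eta).
$$

By Lemma 4.3, $k$ further corrector steps give $\delta\le2\tau\,2^{-2^k}$. At termination $\delta\le\varepsilon\tau$, and Lemma 4.1 bounds the error by $8\varepsilon\tau/\eta^2\le\varepsilon$.

For the last assertion, round $S$ to a fixed binary grid after every iteration and every final corrector step, with error at most $\varepsilon\tau\eta^2/32$. By Lemma 4.2 this increases $\delta$ by at most $\varepsilon\tau/8$. By (8), the iterates stay in the neighborhood. The final steps satisfy $\delta_+\le\delta/2+\varepsilon\tau/8$, so $\lceil\log_2(2/\varepsilon)\rceil$ of them give $\delta\le\varepsilon\tau$.

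The rounded iterates have polynomial bit length, because $\|S-A_t\|\le\tau+2/\eta$. Within one iteration, $S_j$ and $X_j$ are polynomials of degree $O(j)$ in the entries of $S^{-1}$, $F'(S)^{-1}$ and the $H_i$. Their norms obey the Cauchy bounds above. Hence they also have polynomial bit length. ∎

**Corollary 5.2.** *(a) Let $A_0$ be Hermitian, $\|\Omega(E)\|\le1$ and $0<\operatorname{Im}z\le1$. The solution of*

$$
-M^{-1}=zE-A_0+\Omega(M),\qquad\operatorname{Im}M\succ0,
$$

*is computed within $\varepsilon$ in $O(\log(2/\operatorname{Im}z)+\log\log(4/\varepsilon))$ iterations.*

*(b) Let $C\succeq cE$ with $c>0$, let $\mu>0$, and let the square matrices $H_i$ be arbitrary. Then (2) has a unique solution. It is computed within $\varepsilon\mu/c$ in*

$$
O\big(\log(2+\mu\|\Omega(E)\|/c^2)+\log\log(4/\varepsilon)\big)
$$

*iterations.*

**Proof.** For (a), put $M=iX$ and $A=-i(zE-A_0)$.

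For (b), let $\sigma=\max\{c,\sqrt{\mu\|\Omega(E)\|}\}$. Then $\sigma X/\mu$ solves (3) with data $C/\sigma$ and operator $\mu\Omega/\sigma^2$, and we may take $\eta=c/\sigma$. The adjoint and the complex conjugate of the solution also solve (3). By uniqueness, the solution is real symmetric and positive definite. ∎

### 5.2. Inequalities with one negative square

We return to rectangular $H_i$ and $J$, subject to (1). Fix complex numbers $\lambda$ and $r$ with positive imaginary parts. Put

$$
\Lambda=\lambda E_N\oplus rE_n,\qquad\tilde J=[J\ \ E],\qquad
\tilde S(Z)=\big((C+\Omega(Z))\oplus0\big)+\Lambda-\tilde J^TZ\tilde J .
$$

Thus $\tilde S(Z)$ is a bordered and perturbed slack matrix of (D). One Dyson equation yields a complementary solution for it.

**Lemma 5.3.** *There are complex matrices $X$ and $K$ with $\operatorname{Im}X\succ0$ and*

$$
(C+\lambda E+\Omega(X))K=J^TX,\qquad JK+X/r=E. \tag{9}
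$$

*They are obtained from one instance of (3), of order $n+N$, in which any positive $\eta\le\min\{1,\operatorname{Im}\lambda,\operatorname{Im}r/|r|^2\}$ is admissible.*

*Put $\tilde K=\begin{bmatrix}K\\X/r\end{bmatrix}$ and $\Phi(Z)=K^*\Omega(Z)K$. Then*

$$
\tilde J\tilde K=E,\qquad\tilde S(X)\tilde K=0,\qquad\tilde K^*\tilde S(Z)\tilde K=(I-\Phi)(X-Z)\quad\text{for all }Z, \tag{10}
$$

$$
(I-\Phi)(\operatorname{Im}X)=\tilde K^*(\operatorname{Im}\Lambda)\tilde K\succ0 . \tag{11}
$$

*In particular, $(I-\Phi)^{-1}$ exists and is positive.*

**Proof.** For a matrix $T$ with diagonal blocks $T_{11}$ and $T_{22}$, of orders $n$ and $N$, let

$$
\hat\Omega(T)=JT_{22}J^T\oplus\Omega(T_{11}),\qquad\hat A=(i/r)E\oplus\big(-i(C+\lambda E)\big).
$$

The operator $\hat\Omega$ is completely positive, $\|\hat\Omega(E)\|\le1$, and $\operatorname{Re}\hat A\succeq\eta E$. The solution of (3) for these data is the inverse of a block diagonal matrix. So it has the form $T_1\oplus T_2$, where

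$$
T_1^{-1}=(i/r)E+JT_2J^T,\qquad T_2^{-1}=-i(C+\lambda E)+\Omega(T_1).
$$

Then $X=iT_1$ and $K=T_2J^TT_1$ satisfy (9), and $\operatorname{Im}X=\operatorname{Re}T_1\succ0$.

The first two identities in (10) restate (9). The third follows by expanding $\tilde K^*(\tilde S(Z)-\tilde S(X))\tilde K$. Its imaginary part at $Z=0$ is (11), which is positive definite because $\tilde K$ is injective. Now apply (F3). ∎

**Theorem 5.4.** *Assume (1), and let $R\ge1$ and $0<\varepsilon\le1$. In $O(\log(2R/\varepsilon))$ iterations, each with a predictor of order $O(\log(2R/\varepsilon))$, one obtains $\hat X\in\mathbf S^n$ with the following property. If $C+\mathcal L(X')\succeq0$ has a solution $X'\in\mathbf S^n$ with $\|X'\|\le R$, then*

$$
C+\mathcal L(\hat X)\succeq-\varepsilon E\qquad\text{and}\qquad\hat X\succeq X'\ \text{ for every such }X'.
$$

*The implied constants are absolute.*

If the first inequality fails, then no solution of norm at most $R$ exists. The second shows that $\hat X$ is at least as good as all such solutions for every order-preserving objective, linear or not.

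**Proof.** Apply Lemma 5.3 with

$$
\varphi=\frac\varepsilon{10R},\qquad\lambda=\frac\varepsilon2\Big(1+\frac{i\varphi}2\Big),\qquad r=\frac{12R^2}\varepsilon\Big(1+\frac{i\varphi}2\Big).
$$

The value $\eta=\varepsilon^2/(250R^3)$ is admissible. Let $X'$ be any solution with $\|X'\|\le R$. The matrix $X$ of the lemma does not depend on $X'$.

*Domination.* For vectors $x$ and $v$,

$$
2\operatorname{Re}(v^*X'Jx)+v^*X'v\le\frac\varepsilon4\|x\|^2+\Big(\frac{4R^2}\varepsilon+R\Big)\|v\|^2\le\frac\varepsilon4\|x\|^2+\frac{6R^2}\varepsilon\|v\|^2 .
$$

Consequently

$$
\operatorname{Re}\tilde S(X')\succeq\big((C+\mathcal L(X'))\oplus0\big)+\tfrac12\operatorname{Re}\Lambda\succ0. \tag{12}
$$

Also $\operatorname{Im}\tilde S(X')=\frac\varphi2\operatorname{Re}\Lambda$. So $\tilde S(X')$ lies in the closed convex cone of matrices $M$ with

$$
0\preceq\operatorname{Im}M\preceq\varphi\operatorname{Re}M .
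$$

This condition is preserved by congruences and by positive maps. By (10), it therefore holds for

$$
Z:=X-X'=(I-\Phi)^{-1}\big(\tilde K^*\tilde S(X')\tilde K\big).
$$

In particular $Z_1:=\operatorname{Re}X-X'\succeq0$.

*Feasibility.* The matrix $M=\tilde S(X')+(\Omega(Z)\oplus0)$ lies in the same cone, and $M_1:=\operatorname{Re}M\succ0$. Thus

$$
M=M_1^{1/2}(E+iT)M_1^{1/2}
$$

with $T$ Hermitian and $\|T\|\le\varphi$. Since $\tilde S(X)=M-\tilde J^TZ\tilde J$, the identities (10) give $M\tilde K=\tilde J^TZ$ and $\tilde K^*M\tilde K=Z$. For any vector $w$, with $x=\tilde Jw$,

$$
x^*Z_1x\le|x^*Zx|=|w^*M\tilde Kx|\le\sqrt{1+\varphi^2}\,(w^*M_1w)^{1/2}(x^*Z_1x)^{1/2}.
$$

Hence $\tilde J^TZ_1\tilde J\preceq(1+\varphi^2)M_1$, and so

$$
\operatorname{Re}\tilde S(X)\succeq-\varphi^2\tilde J^TZ_1\tilde J. \tag{13}
$$

The lower right block of (13) gives $(1-\varphi^2)Z_1\preceq(12R^2/\varepsilon+R)E$. Hence $\|Z_1\|\le14R^2/\varepsilon$. The upper left block then gives

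$$
C+\mathcal L(\operatorname{Re}X)\succeq-\big(\varepsilon/2+\varphi^2\|Z_1\|\big)E\succeq-0.64\,\varepsilon E. \tag{14}
$$

*The output.* The data and $X'$ are real. So (14) and $\operatorname{Re}X\succeq X'$ also hold for the average $X_{\mathbb R}\in\mathbf S^n$ of $\operatorname{Re}X$ and its complex conjugate.

Use Theorem 5.1 to approximate $X$ within $\varepsilon/12$. Take the same real symmetric part of the approximation and add $(\varepsilon/12)E$. The result $\hat X$ satisfies $0\preceq\hat X-X_{\mathbb R}\preceq(\varepsilon/6)E$. Hence $\hat X\succeq X'$, and

$$
C+\mathcal L(\hat X)\succeq-(0.64+1/6)\,\varepsilon E\succeq-\varepsilon E .
$$

The iteration count and the order of the predictor follow from the value of $\eta$. ∎

The same computation solves the primal problem. Write $\Omega^*(Y)=\sum_iH_iYH_i^T$, and let $\|\cdot\|_1$ be the trace norm.

**Corollary 5.5.** *In the setting of Theorem 5.4, let $B\succeq0$ and $\|C\|\le R$. Suppose that (P) and (D) have optimal solutions $Y'$ and $X'$ with a common value $v^\star$, where $\operatorname{Tr}Y'\le R$ and $\|X'\|\le R$. Then $B\bullet\hat X\ge v^\star$. Moreover, $O(\log(2R/\varepsilon))$ iterations and one further linear system give $\hat Y\succeq0$ with*

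$$
\|J\hat YJ^T-\Omega^*(\hat Y)-B\|_1\le3\varepsilon,\qquad C\bullet\hat Y\le v^\star+4\varepsilon R .
$$

**Proof.** The first claim follows from $\hat X\succeq X'$. Keep the notation of the last proof, and put

$$
W=(I-\Phi^*)^{-1}(B)\succeq0,\qquad Y=KWK^*,\qquad V=X/r .
$$

Then $B=W-\Omega^*(Y)$. Pairing (14) with $Y'$ gives $\operatorname{Tr}(BZ_1)\le\varepsilon R$. By (10) and (12),

$$
\varepsilon R\ge\operatorname{Tr}\big(\operatorname{Re}\tilde S(X')\,\tilde KW\tilde K^*\big)\ge\operatorname{Tr}\big((C+\mathcal L(X'))Y\big)+\frac\varepsilon4\operatorname{Tr}Y+\frac{6R^2}\varepsilon\operatorname{Tr}(VWV^*).
$$

All three terms on the right are nonnegative. So $\operatorname{Tr}Y\le4R$ and $\operatorname{Tr}(VWV^*)\le\varepsilon^2/(6R)$.

Expand $W=(JK+V)W(JK+V)^*$ and apply the Cauchy–Schwarz inequality. This gives

$$
\|JYJ^T-\Omega^*(Y)-B\|_1=\|JYJ^T-W\|_1\le2\sqrt{2/3}\,\varepsilon+\varepsilon^2/6\le2\varepsilon .
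$$

The bound on the first of the three terms now yields

$$
\operatorname{Tr}(CY)\le\varepsilon R+\operatorname{Tr}\big(X'(JYJ^T-\Omega^*(Y))\big)\le v^\star+3\varepsilon R .
$$

It remains to replace $K$ by its computed approximation. By (4), $\|X\|\le1/\eta$ and $\|K\|\le1/\eta^2$. Also $\operatorname{Tr}B\le R$. Since $\tilde K^*\tilde K\succeq E/2$ and $\operatorname{Im}\Lambda\succeq\eta E$, (11) and (F2) give $\|(I-\Phi)^{-1}\|\le2/\eta^2$.

Hence there is an absolute constant $c$ such that an error of $\eta^c$ in $T_1\oplus T_2$ preserves $\Phi(\operatorname{Im}X)\prec\operatorname{Im}X$ and changes $Y$ by at most $\varepsilon/2$ in trace norm. The perturbed $Y$ is still positive semidefinite by (F3). This accuracy costs $O(\log\log(1/\eta))$ corrector steps. Let $\hat Y$ be the entrywise real part of the result. ∎

### 5.3. Riccati equations without sign conditions

Call $X_0\in\mathbf S^n$ a *stabilizing solution* for $(C,\mathcal L)$ if there is $K_0\in\mathbb R^{N\times n}$ such that

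$$
(C+\mathcal L(X_0))K_0=0,\qquad JK_0=E, \tag{15}
$$

and $\Phi_0(Z)=K_0^T\Omega(Z)K_0$ has spectral radius less than one.

Take $J=[E\ \ 0]$, and partition $M=C+\Omega(X_0)$ accordingly. If $M_{22}$ is nonsingular, then (15) is the stochastic algebraic Riccati equation

$$
X_0=M_{11}-M_{12}M_{22}^{-1}M_{21}.
$$

The lower block of $K_0$ is the feedback, and the condition on $\Phi_0$ is mean-square stability. We allow $M_{22}$ to be indefinite, as it is in zero-sum games. In that case $X_0$ is not feasible for (D).

The condition number of the solution is $\|P_0\|$, where $P_0$ solves the closed-loop Lyapunov equation

$$
P_0-\Phi_0(P_0)=K_0^TK_0+X_0^2. \tag{16}
$$

By (1), the right-hand side of (16) is at least $E$, and so is $P_0$.

**Theorem 5.6.** *Assume (1), and let $\Gamma\ge1$ and $0<\varepsilon\le1$ be given. If there is a stabilizing solution $X_0$ with $\|P_0\|\le\Gamma$, then it is computed within $\varepsilon$ in $O(\log(2\Gamma/\varepsilon))$ iterations. No stabilizing initial guess is needed.*

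**Proof.** The argument is a matrix version of Julia's lemma. Apply Lemma 5.3 with $\eta=\varepsilon/(2\Gamma)$, $\lambda=i\eta$ and $r=i/\eta$. Put $Z=X-X_0$. From (9) and (15),

$$
K_0^T(C+i\eta E+\Omega(X))K=X,\qquad K_0^T(C+\Omega(X_0))K=X_0JK=X_0+i\eta X_0X .
$$

Subtraction gives

$$
Z-K_0^T\Omega(Z)K=i\eta\,(K_0^TK+X_0X), \tag{17}
$$

and (11) becomes

$$
\operatorname{Im}X-\Phi(\operatorname{Im}X)=\eta\,(K^*K+X^*X). \tag{18}
$$

On $2\times2$ block matrices, let $\Psi$ apply $\Omega$ to each block and then take the congruence by $K_0\oplus K$. This map is positive, because $\Omega$ is completely positive. By (16) and (18),

$$
\Psi(P_0\oplus\operatorname{Im}X)\prec P_0\oplus\operatorname{Im}X .
$$

So $(I-\Psi)^{-1}$ is positive by (F3). Equations (16)–(18) together say that

$$
(I-\Psi)\begin{bmatrix}\eta P_0&-iZ\\ iZ^*&\operatorname{Im}X\end{bmatrix}
=\eta\,[K_0\ \ K]^*[K_0\ \ K]+\eta\,[X_0\ \ X]^*[X_0\ \ X]\succeq0 .
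$$

The block matrix is therefore positive semidefinite. Since $\operatorname{Im}X=\operatorname{Im}Z$, we obtain

$$
\|Z\|^2\le\eta\|P_0\|\,\|\operatorname{Im}X\|\le\eta\Gamma\|Z\| .
$$

Thus $\|X-X_0\|\le\varepsilon/2$. Approximating $X$ within $\varepsilon/2$ by Theorem 5.1 finishes the proof. ∎

### 5.4. Two negative squares

Admitting a second negative term removes all special structure.

**Proposition 5.7.** *Every problem $\max\{b^Ty:\ A_0+\sum_jy_jA_j\succeq0\}$ is equivalent to a problem of polynomially bounded dimensions of the form*

$$
\max\ B\bullet X\quad\text{s.t.}\quad C+\Omega(X)-J_1^TXJ_1-J_2^TXJ_2\succeq0,
$$

*with $B\succeq0$ and $\Omega$ completely positive. The optimal values agree, and the original feasible set is a coordinate projection of the new one.*

**Proof.** Add a variable $y_0$ and the diagonal block $b^Ty-y_0\ge0$, and maximize $y_0$. Regard the variables as the diagonal entries of a symmetric matrix $U_0$.

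For a vector $a$ we have $y_jaa^T=(e_ja^T)^TU_0(e_ja^T)$. Spectral decompositions of the coefficient matrices therefore put the constraint in the form

$$
C_0+\Omega_0(U_0)-\sum_{k=1}^{2^h}G_k^TU_0G_k\succeq0. \tag{19}
$$

Here $\Omega_0$ is completely positive. The number of negative terms is polynomially bounded and has been padded to a power of two.

Stack the $G_k$ vertically into a matrix $G$. Introduce symmetric variables $U_1,\dots,U_h$ and the constraints

$$
U_{j+1}-(U_j\oplus U_j)\succeq0\quad(0\le j<h),\qquad C_0+\Omega_0(U_0)-G^TU_hG\succeq0. \tag{20}
$$

These imply $U_h\succeq U_0\oplus\dots\oplus U_0$, and hence (19). Conversely, (19) gives (20) with $U_{j+1}=U_j\oplus U_j$.

Let $X$ have diagonal blocks $U_0,\dots,U_h$, and define

$$
\begin{aligned}
&\Omega(X)=U_1\oplus\dots\oplus U_h\oplus\Omega_0(U_0),&&C=0\oplus C_0,\\
&J_1=[E\ \ 0]\oplus\dots\oplus[E\ \ 0]\oplus G,&&J_2=[0\ \ E]\oplus\dots\oplus[0\ \ E]\oplus0 .
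\end{aligned}
$$

The diagonal blocks of the new constraint are exactly (20). Its other blocks vanish when $X$ is block diagonal. Finally, let $B$ be the diagonal matrix that selects the entry $y_0$. ∎

## 6. Concluding remarks

For the operator class of [14], preservation of the semidefinite order gives an iteration bound that does not involve the dimension. This holds for the centering system without equality constraints when $C\succ0$, and for the Dyson equation off the real axis. It also holds for inequalities with one negative square and for stabilizing solutions of Riccati equations, given a bound $R$ or $\Gamma$. By Proposition 5.7, the next class, with two negative squares, is already all of SDO.

Our bounds count iterations and linear solves. We make no claim that the sequential arithmetic cost is lower than that of amortized general solvers such as [19], and the constants in (7) have not been optimized. It remains open whether a predictor of bounded order can achieve the same iteration count.

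## References

[1] Ait Rami, M., Zhou, X.Y., *Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls*, IEEE Trans. Automat. Control, 45 (2000), 1131-1143.

[2] Ajanki, O.H., Erdős, L., Krüger, T., *Stability of the matrix Dyson equation and random matrices with correlations*, Probab. Theory Related Fields, 173 (2019), 293-373.

[3] Anderson, B.D.O., *Second-order convergent algorithms for the steady-state Riccati equation*, Internat. J. Control, 28 (1978), 295-306.

[4] Chhaibi, R., Daouda, T., Kahn, E., *Free probability for predicting the performance of feed-forward fully connected neural networks*, Advances in Neural Information Processing Systems, 35 (2022).

[5] Collins, B., Kitagawa, Y., Miyagawa, A., Yuan, W., Zhong, P., *Brown measures and spectral convergence for arbitrary GUE polynomials*, arXiv:2611.12785 (2026).

[6] Damm, T., Hinrichsen, D., *Newton's method for a rational matrix equation occurring in stochastic control*, Linear Algebra Appl., 332-334 (2001), 81-109.

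[7] Guo, C.-H., Lin, W.-W., *The matrix equation $X+A^TX^{-1}A=Q$ and its application in nano research*, SIAM J. Sci. Comput., 32 (2010), 3020-3038.

[8] Guo, Z.-C., Liang, X., *Stochastic algebraic Riccati equations are almost as easy as deterministic ones theoretically*, SIAM J. Matrix Anal. Appl., 44 (2023).

[9] Helton, J.W., Rashidi Far, R., Speicher, R., *Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints*, Int. Math. Res. Not. (2007), rnm086.

[10] Hinrichsen, D., Pritchard, A.J., *Stochastic $H^\infty$*, SIAM J. Control Optim., 36 (1998), 1504-1538.

[11] Hoffmann, J., Mai, T., Speicher, R., *Computing the noncommutative inner rank by means of operator-valued free probability theory*, arXiv:2308.03667 (2023).

[12] Kojima, M., Shindoh, S., Hara, S., *Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices*, SIAM J. Optim., 7 (1997), 86-125.

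[13] Lehner, F., *Computing norms of free operators with matrix coefficients*, Amer. J. Math., 121 (1999), 453-486.

[14] Li, X., Cao, X., Chen, Y., *A new corrector-predictor algorithm for convex quadratic semidefinite optimization*, 2016.

[15] Monteiro, R.D.C., Adler, I., Resende, M.G.C., *A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension*, Math. Oper. Res., 15 (1990), 191-214.

[16] Nesterov, Y.E., Todd, M.J., *Primal-dual interior-point methods for self-scaled cones*, SIAM J. Optim., 8 (1998), 324-364.

[17] Potra, F., *Corrector-predictor methods for monotone linear complementarity problems in a wide neighborhood of the central path*, Math. Program., 111 (2008), 243-272.

[18] Song, Z., Zhang, R., *A matrix Lee-Sidford barrier and faster semidefinite programming*, arXiv:2611.30757 (2026).

[19] Song, Z., Zhang, R., *Semidefinite programming faster than $n^{3.5}$*, arXiv:2612.33657 (2026).

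[20] Vladu, A., *Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices*, Proc. 57th ACM Symposium on Theory of Computing (2025).

[21] Wang, G.Q., Bai, Y.Q., *Primal-dual interior-point algorithm for convex quadratic semi-definite optimization*, Nonlinear Anal., 71 (2009), 3389-3402.
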